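# Exact polytopal approximation in multiobjective robust regret: A three-quarters law for the number of vertices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective optimization; Robust regret; Polytopal approximation; Upper bound theorem; Minkowski sums

## Abstract

Suppose that each of $\chi$ feasible decisions has $m$ objective values which depend affinely on a parameter from a convex body $U\subset\mathbb R^d$. Groetzner and Werner enclose the resulting robust regret between the values for an inner and an outer polytope, at a cost proportional to the number of vertices. For fixed $d,m\ge2$, we determine how many vertices are needed to close this enclosure. An inner polytope with $m\chi$ vertices always suffices. For the outer polytope, the worst case is

$$\Theta\big(\chi^{\min\{\lfloor (d+m)/2\rfloor,\ \lfloor 3d/4\rfloor\}}\big).$$

The lower bound holds for one convex body independent of $\chi$, even if the polytope only has to keep the efficient decisions efficient. For every fixed smooth, positively curved body with $d\ge3$, the answer is $\Theta(\chi^2)$. For the ball in odd dimension, normalized objectives and a permitted error $\varepsilon$, it is $\Theta(\min\{\chi^2,\varepsilon^{-(d-1)/2}\})$. We also obtain the maximal order of the number of facets of a convex hull of $m$ Minkowski sums of two polytopes.

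## 1. Introduction

### 1.1. Motivation

The regret of a decision is its loss against the best decision in hindsight, see Kouvelis and Yu (1997). Groetzner and Werner (2022) extended worst-case regret to several objectives by using the ideal point of each scenario as the benchmark. Under affine uncertainty, the worst case over a polytope is attained at a vertex. For a general convex uncertainty set, they therefore proposed to work with an inner and an outer polytope.

Their analysis shows that $O(\varepsilon^{-(d-1)/2})$ vertices give accuracy $\varepsilon$ in dimension $d$, and that for a finite feasible set the effort is linear in the number of vertices. In their routing example, the polytopes are refined until the efficient paths can be identified. The approximation rate does not say how many vertices this requires, since the necessary accuracy can be arbitrarily small.

We answer this question in terms of the number $\chi$ of decisions. For affine uncertainty and fixed $d,m\ge2$, the results are as follows.

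- For general convex bodies, an exact outer polytope needs $\Theta(\chi^\kappa)$ vertices in the worst case. The exponent $\kappa$ rises by one for every two additional objectives until it reaches $\lfloor 3d/4\rfloor$, where it stops.
- For a fixed smooth, positively curved body with $d\ge 3$, such as an ellipsoid, the exponent is $2$.
- Both lower bounds also apply if only the efficient set, or only the non-dominated set, has to be correct.
- For the ball in odd dimension and normalized objectives, the rate $\varepsilon^{-(d-1)/2}$ cannot be improved before it reaches $\chi^2$.

These bounds concern the size of polytopes given by their vertices. They do not bound the effort of other solution methods, see Section 5.1.

### 1.2. Problem formulation

An *instance* consists of a finite set $X$ of decisions and affine functions $f_i(x,\cdot):\mathbb R^d\to\mathbb R$ for $x\in X$ and $i=1,\dots,m$. For a compact set $V\subset\mathbb R^d$, put

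$$f_i^*(u)=\min_{x\in X}f_i(x,u),\qquad R_i(x,V)=\max_{u\in V}\big(f_i(x,u)-f_i^*(u)\big).$$

A decision $x$ is *efficient* for $V$ if no $x'$ satisfies $R(x',V)\le R(x,V)$ and $R(x',V)\ne R(x,V)$. We write $X^E(V)$ for the set of efficient decisions and $Y^N(V)$ for the set of their regret vectors.

The uncertainty set $U$ is a convex body, i.e. compact and convex with non-empty interior. It is of *class $C^2_+$* if its boundary is twice continuously differentiable with positive Gaussian curvature. An *outer polytope* is a polytope $P\supseteq U$. It always satisfies $R(\cdot,P)\ge R(\cdot,U)$.

**Definition 1.1.** An outer polytope $P$ is

- *exact* if $R(x,P)=R(x,U)$ for all $x$;
- *$\varepsilon$-accurate* if $R_i(x,P)\le R_i(x,U)+\varepsilon$ for all $x$ and $i$;
- *faithful* if $X^E(U)\subseteq X^E(P)$ or $Y^N(P)=Y^N(U)$.

Exact polytopes are faithful. Inner polytopes need no further study: the convex hull of one worst-case scenario for each pair $(x,i)$ reproduces $R(\cdot,U)$ and has at most $m|X|$ vertices.

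Throughout, $d\ge2$ and $|\cdot|$ denotes the Euclidean norm of a vector. Implied constants depend on $d$ and $m$ only, unless stated otherwise.

Section 2 states the main results, and Sections 3 and 4 prove them. Section 5 relates them to earlier work, Section 6 gives an example, and Section 7 lists open questions.

## 2. Exact outer approximations

### 2.1. The regret hull

A *system* $(A,B)$ *of size* $n$ consists of non-empty sets $A_1,B_1,\dots,A_m,B_m$, each containing at most $n$ affine functions on $\mathbb R^d$. For $\delta\ge0$, let

$$K_\delta(A,B)=\{u \mid a(u)\le b(u)+\delta\ \text{ for all } i,\ a\in A_i,\ b\in B_i\},$$

and let $K(A,B)=K_0(A,B)$.

**Proposition 2.1 (Regret hull).** *Let $A_i=\{f_i(x,\cdot)-R_i(x,U)\mid x\in X\}$ and $B_i=\{f_i(x,\cdot)\mid x\in X\}$. Then $U\subseteq K(A,B)$, and an outer polytope is exact if and only if it lies in $K(A,B)$.*

*Proof.* A point $u$ lies in $K(A,B)$ if and only if $f_i(x,u)-f_i^*(u)\le R_i(x,U)$ for all $x$ and $i$. □

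We call this polyhedron the *regret hull* of $U$. It is an intersection of at most $m|X|^2$ half-spaces.

### 2.2. Main results

Define

$$\kappa=\kappa(d,m)=\min\Big\{\Big\lfloor\frac{d+m}2\Big\rfloor,\Big\lfloor\frac{3d}4\Big\rfloor\Big\}=\Big\lfloor\frac{d+\min\{m,\lfloor d/2\rfloor\}}2\Big\rfloor .$$

**Theorem 2.2 (Convex uncertainty).** *Let $d,m\ge2$.*

1. *For every convex body and every instance with at most $\chi$ decisions, there is an exact outer polytope with $O(\chi^\kappa)$ vertices.*
2. *There is a convex body $U\subset\mathbb R^d$ such that, for every $\chi$, some instance with at most $\chi$ decisions forces every faithful outer polytope to have $\Omega(\chi^\kappa)$ vertices.*

**Theorem 2.3 (Smooth uncertainty).** *Let $d\ge3$ and $m\ge2$, and let $U$ be of class $C^2_+$. Every instance with at most $\chi$ decisions has an exact outer polytope with $O(\chi^2)$ vertices, where the constant may depend on $U$. For some such instance, every faithful outer polytope has $\Omega(\chi^2)$ vertices.*

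Call an instance *normalized* if all functions $f_i(x,\cdot)$ have gradients of norm at most one.

**Theorem 2.4 (Accuracy versus number of decisions).** *Let $d\ge3$ be odd, $m\ge2$ and $0<\varepsilon\le1$, and let $U$ be the unit ball. In the worst case over normalized instances with at most $\chi$ decisions, the least number of vertices of an $\varepsilon$-accurate outer polytope is*

$$\Theta\big(\min\{\chi^2,\ \varepsilon^{-(d-1)/2}\}\big).$$

We first establish the geometric statements behind these theorems and combine them in Section 4.4.

## 3. Upper bounds

### 3.1. Convex uncertainty set

We use the upper bound theorem of McMullen (1970) in the following form: for fixed $D$, a $D$-dimensional polytope with at most $N$ facets has $O(N^{\lfloor D/2\rfloor})$ vertices.

One auxiliary variable per objective gives the exponent $\lfloor(d+m)/2\rfloor$. To cap it at $\lfloor 3d/4\rfloor$, we show that a vertex involving more than $d/2$ objectives lies on an edge determined by fewer objectives.

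**Proposition 3.1 (Vertices of a system).** *Let $m\ge1$, let $(A,B)$ be a system of size $n$, and let $Q$ be a $d$-simplex. Then $Q\cap K(A,B)$ has at most $C_d\,m^d\,n^{\kappa}$ vertices, where $C_d$ depends on $d$ only.*

*Proof.* Assume that $Q\cap K(A,B)\neq\emptyset$. For $I\subseteq\{1,\dots,m\}$, consider the polytope

$$L_I=\{(u,t)\in Q\times\mathbb R^I\mid a(u)\le t_i\le b(u)\ \text{ for } i\in I,\ a\in A_i,\ b\in B_i\}$$

and its projection $K_I$ to $\mathbb R^d$. We have to count the vertices of $K_{\{1,\dots,m\}}$.

*Step 1: General position.* Relax each inequality, including those of $Q$, by its own positive constant. All $L_I$ then have full dimension. Inequalities with linearly dependent gradients can be simultaneously tight only if the constants satisfy a non-trivial affine equation. Hence, for almost all choices, exactly $d+|I|$ inequalities are tight at each vertex of each $L_I$.

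It suffices to treat such choices. Indeed, let the constants tend to zero, and suppose that each relaxed projection is the convex hull of $N$ points. Along a subsequence these points converge. Their limits lie in the original polytope, and their convex hull contains it.

*Step 2: Vertices have bounded degree.* For a vertex $v$ of $K_I$, let

$$J(v)=\{i\in I\mid \max_{a\in A_i}a(v)=\min_{b\in B_i}b(v)\}.$$

Call $v$ *full* if $J(v)=I$, and let $N_I$ be the number of full vertices of $K_I$. Near $v$, the polytopes $K_I$ and $K_{J(v)}$ coincide. Thus $v$ is a full vertex of $K_{J(v)}$, and

$$\#\text{vertices}(K_I)\le\sum_{J\subseteq I}N_J. \tag{1}$$

A full vertex $v$ of $K_J$ has a unique preimage $\hat v$ in $L_J$, which is therefore a vertex of $L_J$. Let $k_i$ be the number of inequalities of objective $i\in J$ that are tight at $\hat v$. Then

$$k_i\ge2,\qquad \sum_{i\in J}k_i\le d+|J|. \tag{2}$$

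In particular, $|J|\le d$.

The cone of feasible directions of $L_J$ at $\hat v$ has $d+|J|\le2d$ extreme rays, and it projects onto the corresponding cone of $K_J$ at $v$. So every vertex of every $K_I$ lies on at most $2d$ edges, which gives

$$\#\text{edges}(K_I)\le d\sum_{J\subseteq I}N_J. \tag{3}$$

*Step 3: Counting full vertices.* Consider first the full vertices of $K_J$ with $k_i\ge3$ for all $i\in J$. If one exists, (2) gives $|J|\le\min\{m,\lfloor d/2\rfloor\}$. The upper bound theorem for $L_J$ then bounds their number by $C\,n^{\lfloor(d+|J|)/2\rfloor}\le C\,n^\kappa$, where $C$ depends on $d$ only.

Now let $v$ be a full vertex with $k_i=2$ for some $i$. Near $v$, the polytope $K_J$ arises from $K_{J\setminus\{i\}}$ by a single inequality $a\le b$. Let $F$ be the face of $K_{J\setminus\{i\}}$ that contains $v$ in its relative interior. If $\dim F\ge2$, then $a-b$ is constant along some direction of $F$, and $v$ is not a vertex of $K_J$.

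Hence $v$ lies on an edge $e$ of $K_{J\setminus\{i\}}$, and it is an endpoint of the segment $e\cap K_J$. Each edge accounts for at most two such vertices. By (3),

$$N_J\le C\,n^\kappa+2d\sum_{i\in J}\ \sum_{J'\subseteq J\setminus\{i\}}N_{J'} .$$

Induction on $|J|\le d$ gives $N_J\le C'n^\kappa$, with $C'$ depending on $d$ only. There are at most $(m+1)^d$ sets $J$ with $|J|\le d$, so (1) proves the claim. □

### 3.2. Smooth uncertainty set

For a curved body, there is room to cut off most vertices of the regret hull. The next result is an analogue of the linear-size Delaunay supersets of Bern, Eppstein, and Gilbert (1994). Its proof uses the farthest-point ordering of Gonzalez (1985).

**Proposition 3.2 (Nested polytopes of linear size).** *Let $U$ be of class $C^2_+$ and contained in an intersection $K$ of $N\ge1$ closed half-spaces. Then there is a polytope $P$ with $U\subseteq P\subseteq K$ and at most $C_UN$ vertices, where $C_U$ depends on $U$ only.*

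*Proof.* Assume $0\in\operatorname{int}U$. Let $\Gamma$ be the boundary of the polar body, with outer unit normal $\nu$. The polar body is again of class $C^2_+$, see Schneider (2014, Section 2.5). Hence there is $\Lambda\ge1$ such that, for all $z,z'\in\Gamma$,

$$\Lambda^{-1}|z-z'|^2\le\nu(z)^\top(z-z')\le\Lambda|z-z'|^2,\qquad|\nu(z)-\nu(z')|\le\Lambda|z-z'|. \tag{4}$$

After shrinking the half-spaces, we have $K=\{u\mid z^\top u\le1 \text{ for } z\in Z\}$ with $Z\subset\Gamma$. Add at most $d+3$ points of $\Gamma$ to $Z$, so that $0\in\operatorname{int}\operatorname{conv}Z$ and $Z$ contains a diametral pair of $\Gamma$. Then $h(w)=\max_{z\in Z}z^\top w$ is positive for $w\ne0$.

We construct a set $W$ of $O(N)$ non-zero vectors such that

$$\text{for each }\zeta\in\Gamma\setminus Z\text{ there is }w\in W\text{ with }\zeta^\top w\ge h(w). \tag{5}$$

This suffices. The polytope $P=\operatorname{conv}\{w/h(w)\mid w\in W\}$ lies in $K$. By (5) and continuity, its support function is at least one on $\Gamma$, so it contains $U$.

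*Step 1: Construction of $W$.* Order $Z$ as $z_1,z_2,\dots$, always choosing a point farthest from the set of its predecessors. Let $\rho_j$ be this distance, with $\rho_1=\infty$. For $j\ge2$, choose a set $W_j$ of non-zero vectors which is a $\rho_j/(16\Lambda^3)$-net of the ball of radius $34\Lambda\rho_j$ around $\nu(z_j)$. Its size can be bounded in terms of $d$ and $\Lambda$. Put $W=\bigcup_{j\ge2}W_j$. We claim:

(∗) If $z,z'\in Z$ have distance $D>0$, then every vector within $10\Lambda D$ of $\nu(z)$ is within $D/(8\Lambda^3)$ of $W$.

The points $z_j$ with $\rho_j>D/3$ form an initial segment of the ordering, and every point of $Z$ is within $D/3$ of this segment. Choose such approximating points for $z$ and $z'$. They are distinct, and the later one, $z_j$, satisfies

$$D/3<\rho_j\le5D/3,\qquad |z_j-z|\le4D/3.$$

Together with (4), this gives (∗).

*Step 2: Proof of (5).* Let $z\in Z$ be nearest to $\zeta$, and put $\tau=|\zeta-z|$. Among the distances from $z$ to points of $Z$ that are at least $\tau/10$, let $D$ be the smallest. Such distances exist because of the diametral pair.

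Suppose first that $D\le8\Lambda^2\tau$. As $|\nu(\zeta)-\nu(z)|\le10\Lambda D$, (∗) provides $w=\nu(\zeta)+\xi\in W$ with $|\xi|\le\tau/\Lambda$. Every $z'\in Z$ has $|z'-\zeta|\ge\tau$, so

$$w^\top(z'-\zeta)\le-\Lambda^{-1}|z'-\zeta|^2+\Lambda^{-1}\tau|z'-\zeta|\le0 .$$

Now suppose that $D>8\Lambda^2\tau$, and put $e=(\zeta-z)/\tau$. Applying (∗) to $\nu(z)+De/(2\Lambda)$ gives $w=\nu(z)+\xi\in W$ with $e^\top\xi\ge D/(4\Lambda)$ and $|\xi|\le D/\Lambda$. Thus

$$w^\top(\zeta-z)\ge-\Lambda\tau^2+\frac{D\tau}{4\Lambda}\ge\frac{D\tau}{8\Lambda}.$$

If $z'\in Z$ satisfies $|z'-z|<\tau/10$, then $w^\top(z'-z)\le D\tau/(10\Lambda)$. Otherwise $|z'-z|\ge D$, and

$$w^\top(z'-z)\le-\Lambda^{-1}|z'-z|^2+\Lambda^{-1}D|z'-z|\le0 .$$

In both cases $w^\top z'\le w^\top\zeta$. □

**Remark 3.3.** For the pointwise robust counterpart with objectives $\max_{u\in U}f_i(x,u)$, cf. Fliege and Werner (2014), the analogue of the regret hull has at most $m\chi$ facets. So $O(\chi^{\lfloor d/2\rfloor})$ vertices suffice in general, and $O(\chi)$ for a fixed body of class $C^2_+$. The larger exponents for regret are caused by the ideal point.

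## 4. Lower bounds

### 4.1. From systems to instances

Efficiency depends only on differences of regrets. An outer polytope could therefore preserve the efficient set by overestimating all regrets equally. We exclude this by adding decisions with reflected cost functions.

**Lemma 4.1 (Realization of a system).** *Let $m\ge2$ and $0<\delta<1$, and let $(A,B)$ be a system of size $n$ with $U\subseteq K(A,B)$. Put $T_i=\{0\}\cup\{\pm g\mid g\in A_i\cup B_i\}$. There is an instance with at most $11mn$ decisions such that*

1. *each $f_i(x,\cdot)$ differs from a member of $T_i$ by a constant;*
2. *for each $\varepsilon\ge 0$, every $\varepsilon$-accurate outer polytope lies in $K_\varepsilon(A,B)$;*
3. *every faithful outer polytope lies in $K_\delta(A,B)$.*

*Proof.* Let $\underline b_i=\min_{b\in B_i}b$ and $\phi_i(g)=\max_U(g-\underline b_i)$. Choose $M$ such that $g-\phi_i(g)+M\ge\underline b_i$ on $U$ for all $i$ and all $g\in T_i$.

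We describe a decision $x$ by functions $g_j\in T_j$, $j=1,\dots,m$, and a vector $y\in\mathbb R^m$. Its objectives are

$$f_j(x,\cdot)=g_j-\phi_j(g_j)+y_j .$$

All vectors $y$ are chosen with the same, sufficiently large, coordinate sum. There are three kinds of decisions.

- For each $i$ and $b\in B_i$, a *benchmark* has $g_i=b$ and $y_i=\phi_i(b)$, so that its $i$-th objective is $b$. For $j\ne i$, it has $g_j=0$ and $y_j\ge M$.
- For each $i$ and $g\in T_i$, a *test* has $g_i=g$ and $g_j=0$ for $j\ne i$. All entries of its vector $y$ are at least $M+1$.
- This test has a *rival* with all $g_j=0$. The rival's vector arises from $y$ by adding $\delta/2$ to entry $i$ and subtracting $\delta/2$ from one other entry.

Choose the vectors of the tests generically, so that no test shares its vector with another decision. There are at most $mn+2m(4n+1)\le 11mn$ decisions, and statement 1 holds.

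On $U$ we have $f_i^*=\underline b_i$, so $R(x,U)=y$ for every decision. As the coordinate sums agree, all decisions are efficient for $U$.

Let $P$ be an outer polytope. For an affine function $g$, put

$$\Delta_i(g)=\max_P(g-f_i^*)-\max_U(g-f_i^*)\ge0 .$$

This number does not change if a constant is added to $g$, and $R_j(x,P)=y_j+\Delta_j(g_j)$. For $a\in A_i$, $b\in B_i$ and $u\in P$, we have

$$a(u)-b(u)\le a(u)-f_i^*(u)\le\Delta_i(a)+\phi_i(a)\le\Delta_i(a). \tag{6}$$

Since $(i,a)$ has a test, this proves statement 2.

Now let $P$ be faithful. Then every test is efficient for $P$. This is immediate if $X^E(U)\subseteq X^E(P)$. If $Y^N(P)=Y^N(U)$, the vector $y$ of a test equals $R(x,P)$ for some $x\in X^E(P)$. Then $R(x,U)\le y$, and the equal coordinate sums force $R(x,U)=y$. So $x$ is that test.

Under $P$, the rival of the test for $(i,g)$ is at least as good as the test in every objective $j\ne i$, and better in one of them. It must therefore be worse in objective $i$, which means

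$$\Delta_i(g)<\Delta_i(0)+\delta/2\qquad\text{for all }g\in T_i. \tag{7}$$

Choose $\bar u\in P$ and $\bar x\in X$ with $-f_i(\bar x,\bar u)=\max_P(-f_i^*)$. The function $\bar g=-f_i(\bar x,\cdot)$ lies in $T_i$ up to a constant. It satisfies $\bar g\le-f_i^*$, with equality at $\bar u$. Hence

$$\Delta_i(\bar g)\ge2\max_P(-f_i^*)-2\max_U(-f_i^*)=2\Delta_i(0).$$

By (7), $\Delta_i(0)<\delta/2$, and thus $\Delta_i(g)<\delta$ for all $g\in T_i$. Statement 3 follows from (6). □

### 4.2. Convex uncertainty set

We start from a product of polygons whose facets are distributed among the objectives, so that the vertices we use involve every objective. Each objective then receives one further coordinate, which moves its facets slightly. This multiplies the number of vertices by $n$ per objective. The construction is in the spirit of the deformed products of Amenta and Ziegler (1999).

**Proposition 4.2 (A body forcing many vertices).** *Let $1\le\mu\le\min\{m,\lfloor d/2\rfloor\}$. There is a convex body $U\subset\mathbb R^d$ with the following property. For every $n\ge1$, there are $\delta\in(0,1)$ and a system $(A,B)$ of size $5dn$ with $U\subseteq K(A,B)$, such that every polytope between $U$ and $K_\delta(A,B)$ has at least $n^{\lfloor(d+\mu)/2\rfloor}$ vertices.*

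*Proof. Step 1: The body.* Let $k=d-\mu\ge\mu$ and $L=\lfloor k/2\rfloor$. We use the coordinates $\alpha_1,\beta_1,\dots,\alpha_L,\beta_L$ and $s_1,\dots,s_\mu$, together with one more coordinate $\gamma$ if $k$ is odd. For $l\le L$ and integers $j\ge1$, put

$$\ell_{l,j}(u)=2\alpha_l/j-1/j^2-\beta_l .$$

Give $\ell_{l,j}$ the colour $2l-1$ if $j$ is odd, and the colour $2l$ if $j$ is even. If $k$ is odd, give the function $\gamma$ the colour $k$. Assign colour $c$ to the objective $i(c)=\min\{c,\mu\}$. Since $k\ge\mu$, each objective $i\le\mu$ receives a colour. Define

$$U=\{u\in[-1,1]^d\mid a(u)+s_{i(c)}^2\le0\ \text{ for all } c \text{ and all } a\text{ of colour }c\}.$$

This set is compact and convex. As $\ell_{l,j}\le\alpha_l^2-\beta_l$, the point with $\alpha_l=0$, $\beta_l=1/2$, $\gamma=-1/2$ and $s=0$ is interior.

*Step 2: The system.* For $i\le\mu$, let $A_i$ consist of the functions assigned to objective $i$, where the $\ell_{l,j}$ are restricted to $j\le4n+1$. For a small $h>0$, to be fixed below, let

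$$B_i=\{b_{i,\sigma}\mid\sigma=h,2h,\dots,2nh\},\qquad b_{i,\sigma}(u)=\sigma^2-2\sigma s_i .$$

For $i>\mu$, put $A_i=B_i=\{0\}$. Since $b_{i,\sigma}\ge-s_i^2$, we have $U\subseteq K(A,B)$.

*Step 3: Contact points.* A *label* is a tuple

$$\lambda=(j_1,\dots,j_L,\sigma_1,\dots,\sigma_\mu)\in\{4,8,\dots,4n\}^L\times\{2h,4h,\dots,2nh\}^\mu .$$

There are $n^{L+\mu}=n^{\lfloor(d+\mu)/2\rfloor}$ labels. A label selects one function $a_c$ of each colour $c$, namely $\ell_{l,j_l}$ and $\ell_{l,j_l+1}$ for each $l$, and $\gamma$ if present. The gradients of these $k$ functions are linearly independent and do not involve $s$. So there is a unique point $p_\lambda$ with

$$s_i=\sigma_i\quad(i\le\mu),\qquad a_c(p_\lambda)=-\sigma_{i(c)}^2\quad(c\le k).$$

As $h\to0$, it tends to the point $p\in(-1,1)^d$ with

$$\alpha_l=\frac12\Big(\frac1{j_l}+\frac1{j_l+1}\Big),\qquad\beta_l=\frac1{j_l(j_l+1)},\qquad\gamma=0,\qquad s=0 .$$

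At this point,

$$\ell_{l,j}(p)=-\Big(\frac1j-\frac1{j_l}\Big)\Big(\frac1j-\frac1{j_l+1}\Big).$$

For $j\notin\{j_l,j_l+1\}$, these values are negative and bounded away from zero, uniformly in $j$. The gradients of the $\ell_{l,j}$ are uniformly bounded. We can therefore fix $h$ so small that all points $p_\lambda$ lie in $U$. The affine function

$$\psi_\lambda=\sum_{c=1}^k\big(a_c-b_{i(c),\sigma_{i(c)}}\big)$$

vanishes at $p_\lambda$.

*Step 4: Different labels need different vertices.* Suppose that $u\in K(A,B)$ satisfies $\psi_\lambda(u)\ge0$ and $\psi_{\lambda'}(u)\ge0$ for labels $\lambda\ne\lambda'$. All summands are non-positive at $u$, so they all vanish. Thus, for both labels, each selected $a_c$ is maximal in $A_{i(c)}$ at $u$, and each selected $b_{i,\sigma_i}$ is minimal in $B_i$ at $u$. There are two cases.

- If $\sigma_i\ne\sigma_i'$ for some $i$, their midpoint is a multiple of $h$. Strict convexity of $\sigma\mapsto b_{i,\sigma}(u)$ contradicts minimality.
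- Otherwise we may assume $j_l<j'_l$ for some $l$. The index $j_l+2$ lies strictly between them and gives the same colour. Strict concavity of $t\mapsto2\alpha_lt-t^2-\beta_l$ contradicts maximality.

So, for each pair of distinct labels, the linear inequalities

$$u\in K(A,B),\qquad\psi_\lambda(u)\ge0,\qquad\psi_{\lambda'}(u)\ge0$$

have no solution. By Farkas' lemma, this persists under small changes of the right-hand sides. Choose $\delta\in(0,1)$ such that it holds for all pairs with $K_\delta(A,B)$ in place of $K(A,B)$.

A polytope between $U$ and $K_\delta(A,B)$ contains $p_\lambda$, so it has a vertex with $\psi_\lambda\ge0$. By the choice of $\delta$, different labels give different vertices. □

### 4.3. Smooth uncertainty set

The quadratic lower bound rests on the fact that the tangent planes of a paraboloid split into two independent parts.

**Proposition 4.3 (Quadratically many contacts).** *Let $d-1=d_1+d_2$ with $d_1,d_2\ge1$. For integers $n_1,n_2\ge1$, put $\bar n=\max\{n_1,n_2\}$ and $n=\max\{(5n_1)^{d_1},(5n_2)^{d_2}\}$.*

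1. *If $U$ is of class $C^2_+$, there are $\delta\in(0,1)$ and a system of size $n$ with $U\subseteq K(A,B)$, such that every polytope between $U$ and $K_\delta(A,B)$ has at least $n_1^{d_1}n_2^{d_2}$ vertices.*
2. *If $U$ is the unit ball, one such system works for every $\delta<1/(16d\bar n^2)$, and all its gradients have norm at most $3d$.*

*Proof.* Write $u=(u',t)$ with $u'=(v,s)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. For $k=1,2$, let $G_k$ be the grid in $[0,1]^{d_k}$ with spacing $1/(4n_k)$, and let $G_k'$ be the grid in $[0,1/2]^{d_k}$ with spacing $1/(2n_k)$. Put $G=G_1\times G_2$ and $G'=G'_1\times G_2'$.

Then $G'$ has at least $n_1^{d_1}n_2^{d_2}$ points. For distinct $\omega,\omega'\in G'$, the points $2\omega$ and $\bar\omega=(\omega+\omega')/2$ belong to $G$, and

$$|\omega-\omega'|^2/4\ge1/(16\bar n^2).$$

In both parts, we take $A_i=B_i=\{0\}$ for $i\ge2$.

*Part 1.* Let $\delta=1/(64\bar n^2)$ and $c_\omega(u)=2\omega^\top u'-|\omega|^2-t$. Choose affine coordinates in which $U$ coincides near $0$ with the epigraph of a function $|u'|^2+o(|u'|^2)$. By strict convexity and compactness, $U\subseteq\{t\ge \theta|u'|^2\}$ for some $\theta>0$.

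Rescale by $(u',t)\mapsto(\lambda u',\lambda^2t)$ and let $\lambda\to\infty$. The inclusion is preserved, so the maximizers of $c_\omega$ over the rescaled body stay bounded. The lower boundary converges to $t=|u'|^2$, uniformly on bounded sets. Hence the maximum of $c_\omega$ tends to zero, and we may assume

$$\big|\max_Uc_\omega\big|\le\delta\qquad\text{for all }\omega\in G.$$

Let

$$A_1=\{2\xi^\top v-|\xi|^2\mid\xi\in G_1\},\qquad B_1=\{t-2\sigma^\top s+|\sigma|^2+\delta\mid\sigma\in G_2\}.$$

The differences $a-b$ are the functions $c_\omega-\delta$ with $\omega\in G$, so $U\subseteq K(A,B)$.

A polytope between $U$ and $K_\delta(A,B)$ satisfies $c_\omega\le2\delta$ for all $\omega\in G$. For each $\omega\in G'$, it has a vertex with $c_\omega\ge-\delta$. If one vertex $u$ served two points $\omega\neq\omega'$, we would obtain the contradiction

$$c_{\bar\omega}(u)=\tfrac12\big(c_\omega(u)+c_{\omega'}(u)\big)+\tfrac14|\omega-\omega'|^2\ge3\delta .$$

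*Part 2.* We use the original coordinates and let

$$A_1=\{2\xi^\top v-|\xi|^2(1-t)\mid\xi\in G_1\},\qquad B_1=\{1+t-2\sigma^\top s+|\sigma|^2(1-t)\mid\sigma\in G_2\}.$$

The gradients have norm at most $3d$. The differences $a-b$ are now

$$c_\omega(u)=2\omega^\top u'-|\omega|^2(1-t)-(1+t)=(1+|\omega|^2)(z_\omega^\top u-1),$$

where $z_\omega=(2\omega,|\omega|^2-1)/(1+|\omega|^2)$ is a unit vector. Thus $\max_Uc_\omega=0$.

A polytope between $U$ and $K_\delta(A,B)$ therefore has, for each $\omega\in G'$, a vertex $u$ with $c_\omega(u)\ge0$. At this vertex,

$$1\ge c_{2\omega}(u)-2c_\omega(u)=2-(1-t)(1+2|\omega|^2).$$

Since $1+2|\omega|^2\le d$, we get $1-t\ge1/d$. If the same vertex also served $\omega'\ne\omega$, then

$$c_{\bar\omega}(u)\ge\tfrac14(1-t)|\omega-\omega'|^2\ge\frac1{16d\bar n^2}>\delta,$$

a contradiction. □

### 4.4. Proofs of the main results

Every polytope has a vertex, so a lower bound is trivial in any range where the asserted quantity is bounded. We omit such ranges.

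*Proof of Theorem 2.2.* For part 1, intersect the regret hull with a simplex containing $U$, and apply Propositions 2.1 and 3.1. For part 2, apply Proposition 4.2 with $\mu=\min\{m,\lfloor d/2\rfloor\}$ and $n=\lfloor\chi/(55dm)\rfloor$, followed by Lemma 4.1. □

*Proof of Theorem 2.3.* The upper bound is Proposition 3.2 applied to the regret hull. For the lower bound, fix a splitting $d-1=d_1+d_2$ and take $n_k=\lfloor c\chi^{1/d_k}\rfloor$, with $c>0$ so small that $11mn\le\chi$. Then apply part 1 of Proposition 4.3 and Lemma 4.1. □

*Proof of Theorem 2.4.* There is a polytope between $U$ and $(1+\varepsilon/2)U$ with $O(\varepsilon^{-(d-1)/2})$ vertices, see Bronstein (2008). In a normalized instance the functions $f_i(x,\cdot)-f_i^*$ are $2$-Lipschitz, so this polytope is $\varepsilon$-accurate. Together with Theorem 2.3, this gives the upper bound.

For the lower bound, use part 2 of Proposition 4.3 with

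$$d_1=d_2=\frac{d-1}2,\qquad n_1=n_2=\big\lfloor c\min\{\chi^{1/d_1},\varepsilon^{-1/2}\}\big\rfloor .$$

For small $c>0$, we have $11mn\le\chi$ and $3d\varepsilon<1/(16d\bar n^2)$. Take an instance from Lemma 4.1 and divide its objectives by $3d$. The result is normalized, and each of its $\varepsilon$-accurate outer polytopes lies in $K_{3d\varepsilon}(A,B)$. Such a polytope has at least $n_1^{d-1}$ vertices. □

### 4.5. Two variants

One may also use a separate outer polytope $P_i$ for each objective, and replace $R(x,P)$ in Definition 1.1 by $(R_i(x,P_i))_{i\le m}$.

**Corollary 4.4 (One polytope per objective).** *In this variant, Theorem 2.2 holds for the total number of vertices with $\lceil d/2\rceil$ in place of $\kappa$.*

*Proof.* For the upper bound, apply Propositions 2.1 and 3.1 to each objective and note that $\kappa(d,1)=\lceil d/2\rceil$. For the lower bound, use Proposition 4.2 with $\mu=1$. The proof of Lemma 4.1 applies with $\Delta_i$ defined by $P_i$, and it gives $P_1\subseteq K_\delta(A,B)$. □

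If $f^*>0$ on $V$, the robust relative regret is $S_i(x,V)=\max_{u\in V}f_i(x,u)/f_i^*(u)-1$. Call an outer polytope *exact for $S$* if $f^*>0$ on $P$ and $S(\cdot,P)=S(\cdot,U)$.

**Corollary 4.5 (Relative regret).** *For instances with $f^*>0$ on $U$, Theorems 2.2 and 2.3 remain true if both "exact" and "faithful" are replaced by "exact for $S$".*

*Proof.* For the upper bounds, let $B_i=\{f_i(x,\cdot)\mid x\in X\}$. Let $A_i$ consist of the functions $f_i(x,\cdot)/(1+S_i(x,U))$ and the constant $\min_Uf_i^*$. This system has size $\chi+1$ and satisfies $U\subseteq K(A,B)$. Every outer polytope in $K(A,B)$ is exact for $S$, so Propositions 3.1 and 3.2 apply.

For the lower bounds, take a system of size $n$ from Proposition 4.2 or 4.3. Choose $M>0$ such that all its functions have absolute value at most $M/3$ on $U$. Use $2n$ decisions whose $i$-th objectives run through the functions $b+M$ for $b\in B_i$ and $2(a+M)$ for $a\in A_i$.

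On $U$ we have $f_i^*=\min_{b\in B_i}b+M>0$, so a decision with $i$-th objective $2(a+M)$ has $S_i(x,U)\le1$. On a polytope that is exact for $S$, it follows that $a+M\le f_i^*\le b+M$. The polytope therefore lies in $K(A,B)$. □

## 5. Connection to existing approaches

### 5.1. Connection to Groetzner and Werner (2022)

Remark 3.10 and Theorem 3.14 of that paper give the rate $\varepsilon^{-(d-1)/2}$ for both inner and outer polytopes. For finitely many decisions, the two sides behave differently. The inner side becomes exact with linearly many vertices, whereas the outer side may need order $\chi^\kappa$.

Their regularity condition, that weakly non-dominated points are non-dominated, does not prevent this. It holds in Lemma 4.1, where all decisions are efficient.

The authors ask how polytopal approximation compares with other methods, among them the improved inner approximation of Takeda, Taguchi, and Tanaka (2010). That method compares $x$ with a list of other decisions over the whole set $U$. With the full list, it computes

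$$R_i(x,U)=\max_{x'\in X}\ \max_{u\in U}\big(f_i(x,u)-f_i(x',u)\big)$$

for all $x$ and $i$ by at most $m\chi^2$ linear optimizations over $U$. For $d\ge4$ and $m\ge2$ we have $\kappa\ge3$. In the worst case, even the smallest faithful outer polytope then has asymptotically more vertices than this method has subproblems.

### 5.2. Connection to Becker, Halffmann, and Schöbel (2026)

These authors show that, under affine uncertainty, passing between a set and its convex hull preserves robust regret and robust relative regret. Their transformations are valid for all instances at once. The regret hull depends on the instance and is the largest set with the same regret values. Our bounds measure how much this additional freedom can reduce the number of vertices.

### 5.3. Connection to upper bound theorems for Minkowski sums

Karavelas and Tzanaki (2016) determined the maximal face numbers of a Minkowski sum of two polytopes. With $n$ vertices per summand, the maximal number of facets has order $n^{\lceil d/2\rceil}$. Adiprasito and Sanyal (2016) treated any number of summands. The auxiliary variables in Proposition 3.1 are a dual form of the Cayley embedding used in this literature, and we claim no novelty for the exponent at $m=1$.

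Convex hulls of Minkowski sums occur in the maxout polytopes of Balakin, Cox, Loho, and Sturmfels (2025). We are not aware of an earlier determination of the following order for general $d$ and $m$.

**Corollary 5.1 (Convex hulls of Minkowski sums).** *Fix $d\ge2$ and $m\ge1$. Let $P_1,Q_1,\dots,P_m,Q_m\subset\mathbb R^d$ be polytopes of any dimension with at most $n$ vertices each, such that $\Pi=\operatorname{conv}\bigcup_i(P_i+Q_i)$ has dimension $d$. As $n\to\infty$, the maximal number of facets of $\Pi$ is $\Theta(n^{\kappa(d,m)})$.*

*Proof.* Assume $0\in\operatorname{int}\Pi$. The polar of $\Pi$ is $K(A,B)$ with $A_i=\{p^\top u\}$ and $B_i=\{1-q^\top u\}$, where $p$ and $q$ range over the vertices of $P_i$ and $Q_i$. Proposition 3.1 gives the upper bound.

Conversely, take the system of Proposition 4.2 with $\mu=\min\{m,\lfloor d/2\rfloor\}$ and $n\ge2$, and regard affine functions as points of $\mathbb R^{d+1}$. Consider the direction that raises every $\beta_l$ by one and lowers $\gamma$, if present, by one. For $i\le\mu$, the members of $A_i$ have slope $-1$ in this direction, and those of $B_i$ have slope $0$.

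Hence $\Pi=\operatorname{conv}\bigcup_{i\le\mu}(A_i-B_i)$ lies in a hyperplane missing the origin. After a translation, and repeating one pair if $m>\mu$, it has the required form with $O(n)$ vertices per summand.

The differences within $B_i$ span $1$ and $s_i$, and the sets $A_i$ supply the other coordinates. So the functions $a-b$ span $\mathbb R^{d+1}$. Thus $\dim\Pi=d$, and $K(A,B)$ contains no line.

By Steps 3 and 4 of that proof, the equations $\psi_\lambda=0$ define $n^\kappa$ disjoint non-empty faces of $K(A,B)$. Each contains a vertex. At a vertex, $d$ linearly independent functions $a-b$ vanish and all others are non-positive. Distinct vertices therefore define distinct facets of $\Pi$. □

### 5.4. Connection to Delaunay triangulations and farthest pairs

Bern et al. (1994) showed that, in fixed dimension, adding linearly many points to a point set yields a Delaunay triangulation of linear size. For the ball, Proposition 3.2 expresses the same phenomenon through stereographic projection and polarity. We included a direct proof to cover all bodies of class $C^2_+$.

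For the ball and linear objectives, robust regret is the distance to a farthest cost vector. Quadratically many farthest pairs in dimension three and higher are known from Avis, Erdős, and Pach (1988). Proposition 4.3 provides contacts that cannot share a vertex, together with the tolerance needed for Theorem 2.4.

## 6. An illustrative example

The first case with $\kappa(d,m)>\kappa(d,1)$ is $d=4$ and $m=2$. If the uncertainty set may depend on $\chi$, there is a simple instance for this case.

Let $n\ge3$ and $u=(v,s)\in\mathbb R^2\times\mathbb R^2$, and put

$$e_j=\big(\cos\tfrac{j\pi}n,\ \sin\tfrac{j\pi}n\big),\qquad\varphi_l(t)=n^{-4}\big((2l-1)t-l(l-1)\big),\qquad\varphi=\max_{1\le l\le n}\varphi_l .$$

The function $\varphi$ interpolates $n^{-4}t^2$ at $t=0,\dots,n$. A source and a sink are joined by $2n$ parallel routes $x_l,x_l'$, $l=1,\dots,n$, with costs

$$f_i(x_l,u)=5+e_{2l+i}^\top v,\qquad f_i(x'_l,u)=2-\varphi_l(s_i),\qquad i=1,2 .$$

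The uncertainty set is $U=P_1\cap P_2$, where

$$P_i=\{(v,s)\in\mathbb R^2\times[0,n]^2\mid e_{2l+i}^\top v+\varphi(s_i)\le1\ \text{ for }l=1,\dots,n\}.$$

For fixed $s$, the bounds $1-\varphi(s_i)$ lie in $[1-n^{-2},1]$. As $\cos(\pi/n)<1-n^{-2}$, the section of $U$ is a $2n$-gon whose edges alternate between the two objectives.

On $P_i$ we have $|v|\le2$, and hence $f_i^*=2-\varphi(s_i)$. This gives $R_i(x_l,U)=R_i(x_l,P_i)=4$. The regret of $x_l'$ on $P_i$ depends on $s_i$ only. So $P_i$ is exact for objective $i$, and it has at most $2n(n+1)$ vertices.

A common exact outer polytope must satisfy all inequalities $e_{2l+i}^\top v+\varphi_{l'}(s_i)\le1$. Let $s\in\{1,\dots,n-1\}^2$, and let $v$ be a corner of the section. At the point $(v,s)\in U$, four linearly independent inequalities of this kind are tight. All these $2n(n-1)^2$ points are therefore vertices of every exact outer polytope.

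**Table 1.** Exact approximations for 200 routes ($n=100$).

| Approximation | Number of vertices |
|---|---|
| Inner polytope | at most 400 |
| One outer polytope per objective | at most 20,200 each |
| Common outer polytope | at least 1,960,200 |

## 7. Conclusion and outlook

For $\chi$ decisions, affine uncertainty and fixed $d,m\ge2$, the worst-case size of an exact outer polytope has exponent $\min\{\lfloor(d+m)/2\rfloor,\lfloor3d/4\rfloor\}$. Asking only for the correct efficient set does not lower it. Using one polytope per objective gives the exponent $\lceil d/2\rceil$, and a fixed smooth, positively curved uncertainty set with $d\ge3$ gives the exponent $2$.

Three questions remain open. First, for the ball in even dimension $d\ge4$, the proof of Theorem 2.4 with $d_1=d/2$, $d_2=d/2-1$ and separately chosen $n_1,n_2$ gives the lower bound

$$\Omega\big(\min\{\chi,\varepsilon^{-d/4}\}\cdot\min\{\chi,\varepsilon^{-(d-2)/4}\}\big).$$

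This matches the upper bound except when $\varepsilon^{-(d-2)/4}<\chi<\varepsilon^{-d/4}$. Second, we have not determined the joint dependence on $\chi$ and $\varepsilon$ for general convex bodies. Third, for $d\ge3$ the body in Proposition 4.2 is defined by infinitely many quadratic inequalities. We do not know whether a fixed semialgebraic body can attain the exponent $\kappa$ for all $d$ and $m$.

## References

Adiprasito, K. A., & Sanyal, R. (2016). Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums. *Publications Mathématiques de l'IHÉS, 124*, 99–163.

Amenta, N., & Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics, 223*, 57–90.

Avis, D., Erdős, P., & Pach, J. (1988). Repeated distances in space. *Graphs and Combinatorics, 4*, 207–217.

Balakin, A., Cox, S., Loho, G., & Sturmfels, B. (2025). Maxout polytopes. arXiv:2509.21286.

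Becker, Y., Halffmann, P., & Schöbel, A. (2026). Exact transformation of uncertainty sets for minmax regret robust optimization. arXiv:2612.05257.

Bern, M., Eppstein, D., & Gilbert, J. (1994). Provably good mesh generation. *Journal of Computer and System Sciences, 48*(3), 384–409.

Bronstein, E. M. (2008). Approximation of convex sets by polytopes. *Journal of Mathematical Sciences, 153*(6), 727–762.

Fliege, J., & Werner, R. (2014). Robust multiobjective optimization & applications in portfolio optimization. *European Journal of Operational Research, 234*(2), 422–433.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science, 38*, 293–306.

Groetzner, P., & Werner, R. (2022). Multiobjective optimization under uncertainty: A multiobjective robust (relative) regret approach. *European Journal of Operational Research, 296*(1), 101–115.

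Karavelas, M. I., & Tzanaki, E. (2016). The maximum number of faces of the Minkowski sum of two convex polytopes. *Discrete & Computational Geometry, 55*(4), 748–785.

Kouvelis, P., & Yu, G. (1997). *Robust discrete optimization and its applications*. Kluwer.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika, 17*(2), 179–184.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

Takeda, A., Taguchi, S., & Tanaka, T. (2010). A relaxation algorithm with a probabilistic guarantee for robust deviation optimization. *Computational Optimization and Applications, 47*(1), 1–31.
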